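\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\hB}{\hat{\mathbf{B}}}
\newcommand{\hs}{\hat{\mathbf{s}}}
\newcommand{\tbr}{\tilde{\mathbf{r}}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\tth}{\tilde{\boldsymbol{\theta}}}

\title{A Martingale-Free Convergence Proof for\\ Regularized Stochastic BFGS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorem of Mokhtari and Ribeiro for RES, their regularized stochastic BFGS method. The theorem says that the distance from the iterates to the minimizer has limit inferior zero almost surely. Inserting the infimum of all future distances into the expected descent inequality proves this directly, with no supermartingale, no exchange of limit and expectation, and no square summability of the step sizes. For square summable step sizes, one algebraic identity then shows that the whole sequence converges: the cube of the truncated distance has absolutely summable increments. Both arguments need only finite gradient variance at the minimizer, in place of a global moment bound. The $O(1/t)$ expected rate is also derived, with a missing factor restored.
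\end{abstract}

\section{Introduction}\label{sec_intro}

Let $f(\bw,\bth)$ be a cost that depends on a decision $\bw\in\mathbb{R}^n$ and on a random parameter $\bth$, and that is smooth and strongly convex in $\bw$. We want to find
\begin{equation}\label{eq_problem}
  \bw^*:=\operatorname*{argmin}_{\bw}F(\bw),\qquad
  F(\bw):=\E_{\bth}[f(\bw,\bth)],
\end{equation}
from gradients of sampled costs. The RES algorithm of Mokhtari and Ribeiro \cite{RES} does this by scaling each sampled gradient with a regularized Broyden-Fletcher-Goldfarb-Shanno (BFGS) matrix. Their main result \cite[Theorem 1]{RES} is that $\liminf_t\|\bw_t-\bw^*\|^2=0$ almost surely (a.s.) when the step sizes are square summable but not summable.

Proofs of such statements start from a descent inequality, in a tradition that goes back to Blum \cite{Blum}. In \cite{RES}, and later in \cite{oLBFGS} and \cite[Theorem 2.1]{Wang}, this inequality is used to construct a supermartingale. The shortest route we know in the literature needs less. One sums the expected inequality, uses square summability to bound a weighted series of squared gradient norms, and passes to sample paths. The last step is done by monotone convergence, as at the end of the proof in \cite{Wang}, or by applying Fatou's lemma to a conclusion like \cite[Theorem 4.9]{BCN}.

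Convergence of the whole sequence takes more work. The usual tool is the supermartingale convergence theorem or its Robbins-Siegmund form \cite{RS,Nguyen,Weissmann}. Other proofs combine martingale convergence with a study of excursions between two levels \cite{BT,Orabona,LM}, or work with stopping times \cite{Patel}; see also the excursion argument of \cite[Theorem 2.2]{Wang}. A deterministic lemma on sequences \cite{AIS} is enough when the update directions are uniformly bounded, but those of RES need not be.

This paper shortens both arguments. For the theorem of \cite{RES}, we bound the current distance to $\bw^*$ from below by the infimum of the distances after a fixed time. That infimum is the same at every later step, so the descent inequality forces its mean to be zero. The weighted series, the passage to the limit under the expectation, and the hypothesis of square summability all drop out. For the whole sequence, we show that the cube of the truncated distance has finite total variation. This removes martingale convergence, excursions and stopping times, and it is the larger of the two savings.

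Several ingredients are not ours. Lemmas \ref{lem_matrix} and \ref{lem_descent} are condensed versions of estimates in \cite{RES}, proved again here. The first argument rests on $\E[\inf]\leq\inf\E$, the elementary half of Fatou's lemma, and its step size condition is familiar from mean square analyses of stochastic gradient descent \cite{Turinici}. The closest antecedents of the second argument are \cite{Bottou}, which sums positive conditional increments and invokes quasi-martingale convergence, and \cite[Corollary 4.12]{BCN}, which controls increments of the expected squared gradient norm. To our knowledge, the use of a cube to make the increments absolutely summable along each path is new.

We first recall the algorithm (Section \ref{sec_algorithm}). We then state the assumptions, prove almost sure convergence (Section \ref{sec_convergence}), and derive the expected rate (Section \ref{sec_rate}). The proof of the main theorem uses neither the appendices nor any cited result.

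\section{Algorithm definition}\label{sec_algorithm}

Throughout, $f$ is measurable and $f(\bw,\cdot)$ is integrable for each $\bw$. For a batch $\tth=[\bth_1;\ldots;\bth_L]$ of independent copies of $\bth$, write
\begin{equation}
  \hat f(\bw,\tth):=\frac1L\sum_{l=1}^L f(\bw,\bth_l),\quad
  \hs(\bw,\tth):=\nabla_{\bw}\hat f(\bw,\tth).
\end{equation}
Fix constants $\delta,\Gamma>0$, step sizes $\epsilon_t>0$, a point $\bw_0$ and a symmetric matrix $\hB_0\succ\delta\bI$. At time $t$, RES draws a batch $\tth_t$ independently of the past and moves to $\bw_{t+1}=\bw_t+\bv_t$, where
\begin{equation}\label{eq_step}
  \bv_t:=-\epsilon_t\bP_t\,\hs(\bw_t,\tth_t),\qquad
  \bP_t:=\hB_t^{-1}+\Gamma\bI .
\end{equation}
It then uses the same batch to update the matrix:
\begin{align}
  \tbr_t&:=\hs(\bw_{t+1},\tth_t)-\hs(\bw_t,\tth_t)-\delta\bv_t,
     \label{eq_variation}\\
  \hB_{t+1}&:=\hB_t+\frac{\tbr_t\tbr_t^T}{\bv_t^T\tbr_t}
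     -\frac{\hB_t\bv_t\bv_t^T\hB_t}{\bv_t^T\hB_t\bv_t}+\delta\bI .
     \label{eq_update}
\end{align}
If $\bv_t=\mathbf{0}$ the quotients are undefined, and we set $\hB_{t+1}=\hB_t$.

We write $\E_t$ for expectation given $\tth_0,\ldots,\tth_{t-1}$. These batches determine $\bw_t$ and $\bP_t$. Progress is measured by
\begin{equation}
  d_t:=\|\bw_t-\bw^*\|,\qquad u_t:=\E[F(\bw_t)]-F(\bw^*)\geq0 .
\end{equation}

\section{Convergence}\label{sec_convergence}

The hypotheses are those of \cite{RES}, with the second one weakened.

\begin{assumption}\label{ass_hessian}
Each $\hat f(\cdot,\tth)$ is twice differentiable, and there are constants $0<\tilde m\leq\tilde M<\infty$ with $\tilde m\bI\preceq\nabla^2_{\bw}\hat f(\bw,\tth)\preceq\tilde M\bI$ for all $\bw$ and $\tth$.
\end{assumption}

\begin{assumption}\label{ass_moment}
There is a constant $S$ with $\E\|\hs(\bw_t,\tth_t)\|^2\leq S^2$ for all $t$. The expectation is over all batches.
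\end{assumption}

\begin{assumption}\label{ass_delta}
The regularization satisfies $\delta<\tilde m$.
\end{assumption}

Assumption \ref{ass_hessian} enters through its textbook consequences. Each map $\hs(\cdot,\tth)$ is $\tilde M$-Lipschitz and $\tilde m$-strongly monotone. Averaging the second order Taylor bounds for $\hat f$ shows that $\nabla F(\bw)=\E[\hs(\bw,\tth)]$ and that
\begin{equation}\label{eq_taylor}
  \frac m2\|\by\|^2\leq F(\bw+\by)-F(\bw)-\nabla F(\bw)^T\by
  \leq\frac M2\|\by\|^2
\end{equation}
with $m=\tilde m$ and $M=\tilde M$. Any other positive constants that satisfy \eqref{eq_taylor}, such as the bounds on $\nabla^2F$ used in \cite{RES}, serve equally well. Adding the lower bound from $\bw$ to $\bw^*$ to the one from $\bw^*$ to $\bw$ gives $m\|\bw-\bw^*\|^2\leq\nabla F(\bw)^T(\bw-\bw^*)$, and so
\begin{equation}\label{eq_distance}
  m\|\bw-\bw^*\|\leq\|\nabla F(\bw)\| .
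\end{equation}

In \cite{RES} the moment bound is displayed at the iterates but described as holding at every $\bw$. Either reading implies Assumption \ref{ass_moment}. The second reading contradicts \eqref{eq_distance}, as observed for stochastic gradient descent in \cite{Nguyen}, and would make the theorem vacuous. The next proposition, which is not needed later, shows that Assumption \ref{ass_moment} has no such defect.

\begin{proposition}\label{prop_moment}
Let Assumptions \ref{ass_hessian} and \ref{ass_delta} hold and let $\epsilon_t\to0$. Then Assumption \ref{ass_moment} holds if and only if $\E\|\hs(\bw^*,\tth)\|^2<\infty$.
\end{proposition}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The convergence proof needs one fact about the matrices.

\begin{lemma}\label{lem_matrix}
Under Assumptions \ref{ass_hessian} and \ref{ass_delta}, the recursion \eqref{eq_step}--\eqref{eq_update} is well defined and $\hB_t\succeq\delta\bI$ for all $t$. Hence $\Gamma\bI\preceq\bP_t\preceq\Lambda\bI$, where $\Lambda:=\Gamma+1/\delta$.
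\end{lemma}

\begin{IEEEproof}
Suppose that $\hB_t\succeq\delta\bI$ and $\bv_t\neq\mathbf{0}$. Strong monotonicity gives $\bv_t^T\tbr_t\geq(\tilde m-\delta)\|\bv_t\|^2>0$. Thus $\hB_{t+1}$ is defined and symmetric, and for every $\bz$,
\begin{equation*}
  \bz^T(\hB_{t+1}-\delta\bI)\bz\geq
  \bz^T\hB_t\bz-\frac{(\bz^T\hB_t\bv_t)^2}{\bv_t^T\hB_t\bv_t}\geq0
\end{equation*}
by the Cauchy-Schwarz inequality for the inner product defined by $\hB_t$. The claim follows by induction.
\end{IEEEproof}

These bounds give the descent inequality. We need it only for the deterministic sequence $u_t$.

\begin{lemma}\label{lem_descent}
Under Assumptions \ref{ass_hessian}--\ref{ass_delta}, each $u_t$ is finite and, with $K:=M\Lambda^2S^2/2$,
\begin{equation}\label{eq_descent}
  u_{t+1}\leq u_t-\epsilon_t\Gamma\,\E\|\nabla F(\bw_t)\|^2+K\epsilon_t^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{lem_matrix} and Assumption \ref{ass_moment},
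\begin{equation}\label{eq_second_moment}
  \E\|\bv_t\|^2\leq\Lambda^2S^2\epsilon_t^2 .
\end{equation}
In particular $\bw_t$ and $\nabla F(\bw_t)$ are square integrable and $u_t$ is finite. Since the past determines $\bw_t$ and $\bP_t$,
\begin{align*}
  \E_t[\nabla F(\bw_t)^T\bv_t]
   &=-\epsilon_t\nabla F(\bw_t)^T\bP_t\nabla F(\bw_t)\\
   &\leq-\epsilon_t\Gamma\|\nabla F(\bw_t)\|^2 .
\end{align*}
Now take expectations in the upper bound of \eqref{eq_taylor} with $\bw=\bw_t$ and $\by=\bv_t$.
\end{IEEEproof}

If the iterates eventually stayed away from $\bw^*$ with positive probability, every late step would lower $u_t$ by a fixed multiple of $\epsilon_t$. A nonnegative sequence cannot afford this. That observation is the whole proof of part (i) below, which contains \cite[Theorem 1]{RES} because square summable step sizes tend to zero.

\begin{thm}\label{thm_main}
Let $\bw_t$ be generated by \eqref{eq_step}--\eqref{eq_update}. Suppose that Assumptions \ref{ass_hessian}--\ref{ass_delta} hold and that $\sum_t\epsilon_t=\infty$.
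\begin{enumerate}
\item[(i)] If $\epsilon_t\to0$, then $\liminf_{t\to\infty}\|\bw_t-\bw^*\|^2=0$ a.s.
\item[(ii)] If $\sum_t\epsilon_t^2<\infty$, then $\lim_{t\to\infty}\bw_t=\bw^*$ a.s.
\end{enumerate}
\end{thm}

\begin{IEEEproof}[Proof of (i)]
Fix $T$ and let $X_T:=\inf_{t\geq T}d_t^2$. By \eqref{eq_distance} and \eqref{eq_descent}, for all $t\geq T$,
\begin{equation}\label{eq_key}
  u_{t+1}\leq u_t-\epsilon_t\big(\Gamma m^2\,\E[X_T]-K\epsilon_t\big).
\end{equation}
If $\E[X_T]>0$, the factor in parentheses has a positive limit, so $\sum_t\epsilon_t=\infty$ gives $u_t\to-\infty$. But $u_t\geq0$. Hence $X_T=0$ a.s. for every $T$, and $\liminf_t d_t^2=\sup_TX_T=0$ a.s.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (ii)]
Let $a_t:=\min\{d_t,1\}$, so that $|a_{t+1}-a_t|\leq\|\bv_t\|$. The identity $b^3-a^3=3a^2(b-a)+(2a+b)(b-a)^2$ gives
\begin{equation}\label{eq_cube}
  |a_{t+1}^3-a_t^3|\leq3a_t^2\|\bv_t\|+3\|\bv_t\|^2 .
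\end{equation}
Since $\hs$ is Lipschitz, $\sigma:=\E\|\hs(\bw^*,\tth)\|\leq S+\tilde Md_0$ is finite and $\E_t\|\bv_t\|\leq\epsilon_t\Lambda(\sigma+\tilde Md_t)$. Both $a_t^2$ and $a_t^2d_t$ are at most $d_t^2$, so \eqref{eq_second_moment} and \eqref{eq_cube} yield
\begin{equation}\label{eq_increments}
  \E|a_{t+1}^3-a_t^3|\leq
  3\Lambda(\sigma+\tilde M)\,\epsilon_t\E[d_t^2]+3\Lambda^2S^2\epsilon_t^2 .
\end{equation}
The right side is summable, because summing \eqref{eq_descent} and using \eqref{eq_distance} gives
\begin{equation}\label{eq_series}
  \Gamma m^2\sum_t\epsilon_t\E[d_t^2]\leq u_0+K\sum_t\epsilon_t^2<\infty .
\end{equation}
By monotone convergence, $\sum_t|a_{t+1}^3-a_t^3|$ has finite mean and is therefore finite a.s. So $a_t^3$ converges a.s. Its limit is zero by (i), and thus $d_t\to0$ a.s.
\end{IEEEproof}

The choice of a cube comes from \eqref{eq_series}. That series controls steps of length about $\epsilon_t$ weighted by $d_t^2$, so we want a function of the distance whose derivative is its square. Truncation keeps the second derivative bounded, so that second moments suffice. The proof uses cancellation of the noise only once, over a single step, in Lemma \ref{lem_descent}. It also uses nothing about $\bP_t$ except that it is determined by the past and satisfies $\Gamma\bI\preceq\bP_t\preceq\Lambda\bI$.

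\subsection{Rate of Convergence}\label{sec_rate}

Lemma \ref{lem_descent} also gives the companion rate result \cite[Theorem 2]{RES}, in corrected form. The proof is the standard induction of \cite{Nemirovski} and \cite[Theorem 3.2]{Byrd}, and we claim no novelty for it.

\begin{thm}\label{thm_rate}
Let Assumptions \ref{ass_hessian}--\ref{ass_delta} hold and let $\epsilon_t=\epsilon_0T_0/(T_0+t)$. Suppose that $c:=2m\Gamma\epsilon_0T_0$ satisfies $1<c\leq T_0$. Then for all $t\geq0$,
\begin{equation}\label{eq_rate}
  u_t\leq\frac{C_0}{T_0+t},\qquad
  C_0:=\max\left\{\frac{\epsilon_0^2T_0^2K}{c-1},\ T_0u_0\right\}.
\end{equation}
\end{thm}

\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{remark}
The condition $c\leq T_0$, that is, $2m\Gamma\epsilon_0\leq1$, quantifies the requirement in \cite{RES} that $\epsilon_0$ be small. The statement printed there has $2\Gamma\epsilon_0T_0$ in place of $c$, because the factor $m$ is dropped in the last display of its proof. If \eqref{eq_taylor} holds with some $m\geq1$, we may take $m=1$ and recover the printed constants.

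In general the factor is needed. Take $n=1$, $f(w,\bth)=w^2/16$, $w_0=1$, $\hat B_0=1/8$, $\delta=1/16$, $\Gamma=8$, and $\epsilon_0T_0=1/8$ with any $T_0\geq1$. Then $\hat B_t=1/8$ for all $t$, and
\begin{equation*}
  w_{t+1}=\Big(1-\frac{1}{4(T_0+t)}\Big)w_t .
\end{equation*}
Assumptions \ref{ass_hessian}--\ref{ass_delta} hold and $2\Gamma\epsilon_0T_0=2>1$, yet $u_t=w_t^2/16$ is of exact order $t^{-1/2}$.
\end{remark}

\section{Conclusions}

The convergence theorem for RES was reduced to the Cauchy-Schwarz inequality, a Taylor bound, and the numerical recursion \eqref{eq_key}. Convergence of the whole sequence was obtained under the same hypotheses as that theorem from the cubic inequality \eqref{eq_cube} and monotone convergence. Neither argument uses martingale theory, and both apply whenever the stochastic gradient has finite variance at the minimizer.

\section*{Appendix A: Proof of Proposition \ref{prop_moment}}

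If Assumption \ref{ass_moment} holds, its case $t=0$ and the Lipschitz property of $\hs$ give $\E\|\hs(\bw^*,\tth)\|^2<\infty$.

For the converse, let $G_t:=\E\|\hs(\bw_t,\tth_t)\|^2$. The Lipschitz property and the bound $md_t^2/2\leq F(\bw_t)-F(\bw^*)$ from \eqref{eq_taylor} give
\begin{equation}\label{eq_growth}
  G_t\leq2\E\|\hs(\bw^*,\tth)\|^2+2\tilde M^2\E[d_t^2]\leq C_1(1+u_t)
\end{equation}
for a constant $C_1$. As $\E\|\bv_t\|^2\leq\Lambda^2\epsilon_t^2G_t$, induction shows that every $\bw_t$ is square integrable. Hence $u_t$ and $G_t$ are finite, and the proof of Lemma \ref{lem_descent} applies with $G_t$ in place of $S^2$. Next, the lower bound in \eqref{eq_taylor} and the inequality $\nabla F(\bw)^T\by+m\|\by\|^2/2\geq-\|\nabla F(\bw)\|^2/(2m)$, both at $\by=\bw^*-\bw$, give
\begin{equation}\label{eq_pl}
  \|\nabla F(\bw)\|^2\geq2m\big(F(\bw)-F(\bw^*)\big).
\end{equation}
With $C_2:=M\Lambda^2C_1/2$ we obtain
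\begin{equation*}
  u_{t+1}\leq(1-2m\Gamma\epsilon_t)u_t+C_2\epsilon_t^2(1+u_t).
\end{equation*}
For all large $t$ we have $C_2\epsilon_t\leq m\Gamma$ and $m\Gamma\epsilon_t\leq1$, and then
\begin{equation*}
  u_{t+1}\leq(1-m\Gamma\epsilon_t)u_t+m\Gamma\epsilon_t\leq\max\{u_t,1\}.
\end{equation*}
So $u_t$ is bounded, and by \eqref{eq_growth} so is $G_t$.

\section*{Appendix B: Proof of Theorem \ref{thm_rate}}

The bound holds at $t=0$ because $C_0\geq T_0u_0$. Suppose that it holds at $t$, and put $\tau:=T_0+t\geq c$. By \eqref{eq_descent}, \eqref{eq_pl} and $\epsilon_0^2T_0^2K\leq(c-1)C_0$,
\begin{align*}
  u_{t+1}&\leq\Big(1-\frac c\tau\Big)\frac{C_0}{\tau}
           +\frac{(c-1)C_0}{\tau^2}\\
         &=\frac{(\tau-1)C_0}{\tau^2}\leq\frac{C_0}{\tau+1}.
\end{align*}
This is the bound at $t+1$.

\begin{thebibliography}{99}

\bibitem{RES} A. Mokhtari and A. Ribeiro, ``RES: Regularized stochastic BFGS algorithm,'' arXiv:1401.7625, Jan. 2014. Statements are quoted from this version.

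\bibitem{Blum} J. R. Blum, ``Multidimensional stochastic approximation methods,'' \emph{Ann. Math. Statist.}, vol. 25, pp. 737--744, 1954.

\bibitem{oLBFGS} A. Mokhtari and A. Ribeiro, ``Global convergence of online limited memory BFGS,'' arXiv:1409.2045, 2014.

\bibitem{Wang} X. Wang, S. Ma, D. Goldfarb, and W. Liu, ``Stochastic quasi-Newton methods for nonconvex stochastic optimization,'' arXiv:1607.01231, 2016.

\bibitem{BCN} L. Bottou, F. E. Curtis, and J. Nocedal, ``Optimization methods for large-scale machine learning,'' \emph{SIAM Rev.}, vol. 60, pp. 223--311, 2018.

\bibitem{RS} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971, pp. 233--257.

\bibitem{Nguyen} L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richt\'arik, K. Scheinberg, and M. Tak\'a\v{c}, ``SGD and Hogwild! Convergence without the bounded gradients assumption,'' arXiv:1802.03801, 2018.

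\bibitem{Weissmann} S. Weissmann, ``Introduction to stochastic gradient methods,'' arXiv:2606.03953, 2026.

\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol. 10, pp. 627--642, 2000.

\bibitem{Orabona} F. Orabona, ``Almost sure convergence of SGD on smooth non-convex functions,'' blog post, parameterfree.com, Oct. 2020.

\bibitem{LM} X. Li and A. Milzarek, ``A unified convergence theorem for stochastic optimization methods,'' arXiv:2206.03907, 2022.

\bibitem{Patel} V. Patel, ``Stopping criteria for, and strong convergence of, stochastic gradient descent on Bottou-Curtis-Nocedal functions,'' arXiv:2004.00475, 2020.

\bibitem{AIS} Ya. I. Alber, A. N. Iusem, and M. V. Solodov, ``On the projected subgradient method for nonsmooth convex optimization in a Hilbert space,'' \emph{Math. Program.}, vol. 81, pp. 23--35, 1998.

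\bibitem{Turinici} G. Turinici, ``The convergence of the stochastic gradient descent (SGD): A self-contained proof,'' arXiv:2103.14350, 2021.

\bibitem{Bottou} L. Bottou, ``Online learning and stochastic approximations,'' in \emph{On-Line Learning in Neural Networks}, D. Saad, Ed. Cambridge Univ. Press, 1998.

\bibitem{Nemirovski} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol. 19, pp. 1574--1609, 2009.

\bibitem{Byrd} R. H. Byrd, S. L. Hansen, J. Nocedal, and Y. Singer, ``A stochastic quasi-Newton method for large-scale optimization,'' arXiv:1401.7020, 2014.

\end{thebibliography}
\end{document}
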